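# A global optimization algorithm for stochastic nonlinear programs with a nearly optimal number of subproblem solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a randomized branch and bound algorithm for two-stage stochastic programs with bounded recourse costs. It branches on the first-stage variables along a prescribed partition tree and solves only single-scenario subproblems. Standard decomposition schemes solve every scenario at every node. We prove that a node need only be charged $(\omega/\eta)^2$ solves, where $\omega$ is its expected relaxation error and $\eta$ is the margin by which its descendants are pruned. The algorithm returns an $\epsilon$-optimal solution and a matching lower bound, both valid with high probability. Its cost is $\epsilon^{-2}$ plus the sum of the charges, times a polynomial in the tree depth and $\log(1/\epsilon)$. It does not know the charges, and it needs neither convexity nor continuity.

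With $n$ first-stage variables, $n$ fixed, and a relaxation error of first order in the mean, the cost is $\tilde O(\epsilon^{-\max\{n,2\}})$ solves for any number of scenarios. This covers nonconvex mixed-integer recourse with Lipschitz data and sufficiently diffuse right-hand sides. We show that the exponent is optimal among all algorithms that access scenarios one at a time through answers of bounded length. For the wait-and-see relaxation, we also prove a lower bound that nearly matches the sum of the charges on a perturbation of any given instance.

**Keywords** Stochastic NLP · Global optimization · Decomposition · Oracle complexity

## 1 Introduction

We study how many scenario subproblems must be solved to find, and certify, a global solution of a nonconvex two-stage stochastic program. The question is prompted by the branch and bound (BB) scheme of Cao and Zavala [3]. That scheme branches only on the first-stage variables and bounds each node by its wait-and-see value, which is obtained by dropping the non-anticipativity constraints. The authors report that global subproblem solves usually dominate the running time. The number of these solves is of the order of the number of scenarios *times* the number of nodes.

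One line of research addresses the number of nodes. Lagrangian bounds and cuts strengthen the relaxation [4,10]. The work in [13] determines the convergence order of such bounds, and [6] bounds the tree size for random binary packing instances. The factor due to the scenarios remains. Accuracy $\epsilon$ generally calls for a sample of order $\epsilon^{-2}$ [9], and a first-order scheme in $n$ dimensions may need $\epsilon^{-n}$ nodes. The resulting guarantee is of order $\epsilon^{-n-2}$ solves.

A second line of research samples within the search. The stochastic BB method of Norkin, Pflug and Ruszczyński [11] estimates wait-and-see bounds statistically and converges almost surely. A recent finite-time gap bound for BB with estimated relaxations is given in [16]. Bandit methods have sharp guarantees for independent noisy evaluations [2,5], and their worst-case order is again $\epsilon^{-n-2}$.

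The technique closest to ours is the multilevel Monte Carlo method for parametric integration of Heinrich and Sindambiwe [8]. If every scenario has a uniformly Lipschitz recourse function, that technique already yields the exponent $\max\{n,2\}$. Recourse functions of nonconvex and mixed-integer problems can jump, however, and a direct multilevel estimate then gives $\epsilon^{-n-1}$. Adaptive multilevel methods handle a jump when the distance to it can be estimated [7]. A subproblem solver supplies no such information.

In this paper we give an algorithm that finds out by itself which scenarios matter at which nodes. We assume that recourse costs are bounded, that scenarios can be sampled, and that the partition tree is fixed in advance. There are two main results.

- Theorem 1 compares the algorithm with every BB tree that closes the problem in the sense of Definition 1. It replaces the number of scenarios at each node by the squared ratio of relaxation error to pruning margin.
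- Theorem 2 shows, for the wait-and-see relaxation, that this count is nearly necessary. Every instance has a perturbation, with the same objective and comparable relaxation errors, on which no correct decomposition algorithm does substantially better.

Suppose, for example, that the expected oscillation of the recourse function on a box is at most a constant times the diameter of the box. For fixed $n$ we obtain the following worst-case bounds. The notation $\tilde O$ hides logarithmic factors.

| Type of algorithm | Cost | Result |
|---|---|---|
| Any deterministic decomposition, $S\ge2$ scenarios | $\Omega(S\epsilon^{-n})$ bits | Proposition 3 |
| Any randomized method using only point evaluations | $\Omega(\epsilon^{-n-1})$ solves | Proposition 4 |
| Any randomized decomposition | $\Omega(\epsilon^{-\max\{n,2\}})$ bits | Corollary 3 |
| Proposed algorithm | $\tilde O(\epsilon^{-\max\{n,2\}})$ solves, one bit each | Corollary 2 |

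The algorithm rests on a feature of the bound in [3]: the bound of each scenario increases along every branch. Abandoning a scenario partway down the tree can therefore only weaken the estimate. We follow a scenario only while random probes reveal that its bound is still loose. A square-root rule for the number of probes makes the estimate accurate on at least half of the surviving region, and repetition removes the rest. The multilevel sum is adapted from [8]. Drawing candidates from the surviving region is related to pure adaptive search [17].

Section 2 defines the subproblems and the cost of a tree. Section 3 presents and analyzes the algorithm. Section 4 derives rates for specific problem classes, Sect. 5 proves the lower bounds, and Sect. 6 discusses limitations.

## 2 Nomenclature and setting

We consider the problem

$$z=\inf_{x\in X_0}Q(x),\qquad Q(x):=\mathbb E\,Q_\xi(x).\tag{2.1}$$

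Here $X_0\subset\mathbb R^n$ is the first-stage feasible set, and $Q_\xi(x)$ is the optimal cost of scenario $\xi$ when the first stage is fixed at $x$. Either stage may contain integer variables. The distribution of $\xi$ is arbitrary; a finite scenario set is a special case. All suprema and infima that we integrate are assumed measurable.

**Assumption 1** We have $0\le Q_\xi(x)\le1$ for all $\xi$ and $x\in X_0$, and independent copies of $\xi$ can be drawn.

Thus the tolerance is measured relative to the range of the costs. Second-stage infeasibility must be absent or carry a finite penalty. We fix a tolerance $\epsilon\in(0,1/2]$ and a failure probability $\gamma\in(0,1/2]$.

We also fix a binary *partition tree* of depth at most $J\ge1$. Its root is $X_0$, and each node is either a leaf or the disjoint union of two nonempty children. The leaves are called *cells* and are denoted by $C$. The tree is generated on demand. We write $z(X)=\inf_XQ$, let $\delta(X)$ be the diameter of $X$ in the maximum norm, and set

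$$\Lambda:=J+\log_2\frac1{\epsilon\gamma}.$$

### 2.1 Lower bounding problem

For a scenario $\xi$ and a node $X$, the lower bounding problem returns a function $\ell_{\xi,X}$ on $X$.

**Assumption 2** The function $\ell_{\xi,X}$ is constant on cells and satisfies $0\le\ell_{\xi,X}\le Q_\xi$. If $X'\subseteq X$, then $\ell_{\xi,X'}\ge\ell_{\xi,X}$ on $X'$.

The main example is the *wait-and-see relaxation* of [3,11],

$$\ell_{\xi,X}\equiv\inf_{x\in X}Q_\xi(x).\tag{2.2}$$

Any other scenario-wise underestimator can be brought into this form. One rounds it down on each cell and takes the maximum with zero and with the functions obtained at the ancestors. This needs no additional solves, because our algorithm always moves a scenario downward from the root.

The expected bound and the expected relaxation error are

$$\beta_X(C):=\mathbb E\,\ell_{\xi,X}(C),\qquad \omega(X):=\mathbb E\sup_{x\in X}\big(Q_\xi(x)-\ell_{\xi,X}(x)\big).$$

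We have $\beta_X(C)\le z(C)$, and $\omega$ is nonincreasing along each branch. For (2.2), $\omega(X)$ is the expected oscillation of $Q_\xi$ on $X$.

### 2.2 Upper bounding problem

Each node $X$ has a prescribed candidate $x_X\in X$. The upper bounding problem evaluates $Q_\xi(x_X)$ for one scenario. The best candidate on the path to a cell has value

$$\alpha(C):=\min_{X\supseteq C}Q(x_X).$$

A *solve* is one lower bounding problem or one upper bounding problem. Solves are exact, and they are the only cost that we count.

### 2.3 Cost of a tree

A *BB tree* $\mathcal T$ is a subtree of the partition tree that contains the root and both children of each of its internal nodes. We let $Y_C$ denote the leaf of $\mathcal T$ containing the cell $C$.

**Definition 1** A BB tree is **closed** if every cell satisfies

$$\beta_{Y_C}(C)\ge\min\{\alpha(C)-\epsilon/4,\ z+\epsilon/4\}.\tag{2.3}$$

For (2.2), it suffices that every leaf has either a gap of at most $\epsilon/4$ between its upper and lower bounds, or a lower bound of at least $z+\epsilon/4$.

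**Definition 2** The **margins** of a closed tree are

$$\eta(C):=\max\{\epsilon,\ \beta_{Y_C}(C)-z\},\qquad\eta(X):=\min_{C\subseteq X}\eta(C).$$

Its **cost** is

$$H(\mathcal T):=\frac1{\epsilon^2}+\sum_{X\text{ internal in }\mathcal T}\left(\frac{\omega(X)}{\eta(X)}\right)^2.\tag{2.4}$$

Each term is at most $\epsilon^{-2}$, so $H(\mathcal T)\le2^J\epsilon^{-2}$. A node whose error is comparable to its margin contributes only a constant. None of $\mathcal T$, $\omega$ and $\eta$ is known to the algorithm.

## 3 Complexity of the branch and bound scheme

The scheme works in stages $K=1,2,\ldots$, and the budget doubles from one stage to the next. In stage $K$ we use the parameter

$$\lambda:=8(K+\lceil\Lambda\rceil).$$

Then $J+1$, $K+1$ and $\lceil\log_2(8/\epsilon)\rceil$ are all at most $\lambda$. Since $\lambda\ge32$, we have $9\lambda^5\le e^\lambda2^{-\lambda/8}$, and hence

$$9\lambda^52^Je^{-\lambda}\le\gamma2^{-K}.\tag{3.1}$$

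For $C\subseteq X$, define the *residual* and the *increment*

$$r_{\xi,X}(C):=Q_\xi(x_C)-\ell_{\xi,X}(C),\qquad \Delta_{\xi,X}(C):=\ell_{\xi,X}(C)-\ell_{\xi,X^-}(C).$$

Here $X^-$ is the parent of $X$, and the subtracted term is zero at the root. Both quantities lie in $[0,1]$.

Let $A$ be a nonempty set of surviving cells, and let $\mu(X)$ be the fraction of them contained in $X$. Each node with $\mu(X)>0$ receives its own independent sequence of *probes*. These are independent cells, drawn uniformly from the cells of $A$ in $X$. At *level* $k\in\{0,\ldots,K\}$, the node uses its first

$$m_k(X):=\big\lfloor2^k\sqrt{\mu(X)}\big\rfloor\tag{3.2}$$

probes. If $X$ is a cell, we instead set $m_k(X)=0$.

A *trial* is a pair $(\xi,u)$, where $u$ is uniform on $[0,1]$ and independent of $\xi$. At level $k$, the trial

- *passes* $X$ if $r_{\xi,X}(C')>u$ for one of the first $m_k(X)$ probes $C'$ of $X$;
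- *reaches* $X$ if it passes every strict ancestor of $X$.

The set of reached nodes grows with $k$. By convention, no node is reached at level $-1$. For a node $Y$ and a cell $C\subseteq Y$, define

$$Z_k(Y,C):=\#\{X\supseteq Y:\ X\text{ is reached at level }k\text{ but not }k-1,\ \ \Delta_{\xi,X}(C)>u\}.$$

Let $p_k(Y,C)$ be the expectation of $Z_k(Y,C)$ given the probes. Since $\mathbb P(\Delta_{\xi,X}(C)>u)=\mathbb E\Delta_{\xi,X}(C)$ and the increments telescope,

$$\sum_{k=0}^Kp_k(Y,C)\le\beta_Y(C).\tag{3.3}$$

The first procedure estimates the left-hand side from below.

> **Algorithm 1: Bounding pass** (input: $A$ and $K$)
>
> 1. **Sampling.** For each $k=0,\ldots,K$, draw $2^{K-k}$ fresh independent trials. Process them in order, each starting at the root.
> 2. **Descent.** When a trial of level $k$ visits $X$, solve its lower bounding problem at $X$ and compute its residuals at the first $m_k(X)$ probes. If the trial passes $X$, forward it to both children, unless $X$ has already forwarded $\lfloor2^{K-k}\sqrt{\mu(X)}\rfloor$ trials of this level.
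> 3. **Bounding.** Let $\hat p_{k,N}(Y,C)$ be the average of $Z_k(Y,C)$ over the first $N$ trials of level $k$, counting only nodes that were actually visited. With $N$ ranging over $1,2,4,\ldots,2^{K-k}$, set
> $$\hat\beta(Y,C):=\sum_{k=0}^K\max_N\left(\sqrt{\hat p_{k,N}(Y,C)}-\frac{\lambda}{\sqrt N}\right)_+^2.$$

Step 3 needs no further solves, because the probes of level $k-1$ are among those of level $k$. The second procedure uses these bounds in a bisection on the optimal value.

> **Algorithm 2: Sampled branch and bound scheme**
>
> 1. **Initialization.** Set $K\leftarrow1$, $\hat x\leftarrow x_{X_0}$ and $\hat\alpha\leftarrow1$.
> 2. **New stage.** Set $a\leftarrow0$ and $b\leftarrow1$.
> 3. **Threshold test.** Set $\tau\leftarrow(a+b)/2$, and let $A$ contain all cells. Repeat the following $2\lambda$ times, stopping early if $A=\emptyset$.
>    - Draw $C$ uniformly from $A$. For each node $X\supseteq C$, let $v_X$ be the frequency of $Q_\xi(x_X)>u$ in $\lceil32\lambda/\epsilon^2\rceil$ fresh trials. If $v_X+\epsilon/8<\hat\alpha$, set $\hat\alpha\leftarrow v_X+\epsilon/8$ and $\hat x\leftarrow x_X$.
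>    - Run Algorithm 1 with fresh randomness. Delete from $A$ every cell $C'$ with $\hat\beta(Y,C')\ge\tau$ for some $Y\supseteq C'$.
> 4. **Bisection.** If $A=\emptyset$, set $a\leftarrow\tau$; otherwise set $b\leftarrow\tau$. If $b-a>\epsilon/8$, go to Step 3.
> 5. **Termination.** If $\hat\alpha-a\le\epsilon$, return $(\hat x,a)$. Otherwise set $K\leftarrow K+1$ and go to Step 2.

We first show that a pass respects its budget and gives valid bounds everywhere. We then show that it gives accurate bounds on at least half of $A$, on average.

**Lemma 1** *A bounding pass uses at most $(4J+2)(K+1)2^K$ solves.*

*Proof* Fix a level $k$. The visits to the root cost at most $2^{K-k}(1+2^k)\le2\cdot2^K$.

A node $X$ can forward a trial only if $m_k(X)\ge1$. The two resulting visits then cost at most $2(1+m_k(X))\le4\cdot2^k\sqrt{\mu(X)}$. Since $X$ forwards at most $2^{K-k}\sqrt{\mu(X)}$ trials, the visits to its children cost at most $4\cdot2^K\mu(X)$.

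Every cell has at most $J$ strict ancestors, so $\mu(X)$ sums to at most $J$ over the nodes that are not cells. Summing over nodes and levels gives the result. □

Let $\bar p_{k,N}(Y,C)$ be the average of $Z_k(Y,C)$ over the first $N$ trials of level $k$, without the restriction to visited nodes. Thus $\hat p_{k,N}\le\bar p_{k,N}$.

**Definition 3** A pass is **regular** if, for all $k,N,Y,C$,

$$|\bar p_{k,N}(Y,C)-p_k(Y,C)|\le\sqrt{2p_k(Y,C)\,\nu}+\nu,\qquad\nu:=\lambda^2/N.\tag{3.4}$$

**Lemma 2** *A pass fails to be regular with probability at most $2\lambda^32^Je^{-\lambda}\le1/4$. In a regular pass, $\hat\beta(Y,C)\le z(C)$ for all $C\subseteq Y$. Moreover, with the arguments $(Y,C)$ omitted,*

$$\big(\sqrt{\bar p_{k,N}}-\sqrt\nu\big)_+^2\ge p_k-4\sqrt{p_k\nu}-3\nu.\tag{3.5}$$

*Proof* Given the probes, the values of $Z_k(Y,C)$ for different trials are independent. They lie in $[0,\lambda]$ and have variance at most $\lambda p_k$. By Bernstein's inequality, each instance of (3.4) fails with probability at most $2e^{-\lambda}$. There are at most $(K+1)^2(J+1)2^J\le\lambda^32^J$ instances. The bound $1/4$ follows from (3.1).

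Inequality (3.4) gives $\sqrt{\bar p_{k,N}}\le\sqrt{p_k}+\sqrt\nu$. Hence the $k$th term of $\hat\beta(Y,C)$ is at most $p_k$, and (3.3) yields $\hat\beta(Y,C)\le\beta_Y(C)\le z(C)$.

Finally, the left-hand side of (3.5) is at least $\bar p_{k,N}-2\sqrt{\bar p_{k,N}\nu}$. This is at least $p_k-\sqrt{2p_k\nu}-\nu-2\sqrt{p_k\nu}-2\nu$, which implies (3.5). □

Now fix a closed tree $\mathcal T$, and put $H=H(\mathcal T)$ and $R=\sqrt{JH}$. The Cauchy–Schwarz inequality gives

$$\sum_{X\text{ internal in }\mathcal T}\frac{\omega(X)}{\eta(X)}\sqrt{\mu(X)}\le R.\tag{3.6}$$

This holds for every surviving set $A$, and it is the reason for the square root in (3.2). The part of the bound that is missed by levels $0,\ldots,k$ is

$$e_k(C):=\beta_{Y_C}(C)-\sum_{j=0}^kp_j(Y_C,C)\ge0.$$

**Lemma 3** *Let $C$ be uniform on $A$ and independent of the probes. Then, for every level $k$,*

$$\mathbb E\big[e_k(C)/\eta(C)\big]\le2^{-k}R.$$

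*Proof* Fix $C$, $\xi$ and the probes. Let $X^0\supset\cdots\supset X^d=Y_C$ be the path from the root. Write $\Delta_i$ and $r_i$ for the increment and the residual of $C$ at $X^i$. Let $w_i$ be the largest residual among the first $m_k(X^i)$ probes of $X^i$, with $w_i=0$ if there are none.

The root is always reached. For $i\ge1$, the node $X^i$ is reached exactly when $u<\min_{h<i}w_h$. Integrating over $u$ gives

$$e_k(C)=\mathbb E_\xi\sum_{i=1}^d\Big(\Delta_i-\min_{h<i}w_h\Big)_+.$$

Assign each $i$ to an index $h<i$ attaining the minimum. The increments and $w_h$ are nonnegative, so the terms assigned to $h$ sum to at most $(\sum_{i>h}\Delta_i-w_h)_+$. Also,

$$\sum_{i>h}\Delta_i=\ell_{\xi,Y_C}(C)-\ell_{\xi,X^h}(C)\le r_h.$$

Therefore

$$e_k(C)\le\mathbb E_\xi\sum_{h<d}(r_h-w_h)_+.\tag{3.7}$$

The nodes $X^h$ with $h<d$ are precisely the internal nodes of $\mathcal T$ that contain $C$. Fix an internal node $X$ with $\mu(X)>0$, and condition on $\xi$ and on $C\subseteq X$. The residuals at $C$ and at the $m_k(X)$ probes are then independent and identically distributed. At most one of them exceeds all the others, and it does so by at most $\sup_X(Q_\xi-\ell_{\xi,X})$. By symmetry, the conditional mean of the term of $X$ in (3.7) is at most this supremum divided by $m_k(X)+1$. This also holds when $m_k(X)=0$.

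Since $\eta(C)\ge\eta(X)$ for $C\subseteq X$, we obtain

$$\mathbb E\frac{e_k(C)}{\eta(C)}\le\sum_{X\text{ internal}}\frac{\mu(X)\,\omega(X)}{(m_k(X)+1)\,\eta(X)}.$$

The result follows from $m_k(X)+1>2^k\sqrt{\mu(X)}$ and (3.6). □

**Lemma 4** *Suppose that*

$$2^K\ge2^{22}\lambda^6H.\tag{3.8}$$

*Let $C$ be uniform on $A$ and independent of the pass. With probability at least $1/2$,*

$$\hat\beta(Y_C,C)\ge\beta_{Y_C}(C)-\eta(C)/8.\tag{3.9}$$

*Proof* Set $M=8\lambda R$ and $D=2^{15}\lambda^3M$. Then $M\ge1/\epsilon$, and (3.8) gives $2^K\ge2DM$. We abbreviate $\eta=\eta(C)\in[\epsilon,1]$, $e_k=e_k(C)$ and $p_k=p_k(Y_C,C)$.

*Truncation.* By Lemma 3 and Markov's inequality, with probability at least $7/8$,

$$\sum_{k=0}^K2^ke_k\le M\eta.\tag{3.10}$$

Let $k_*$ be the least integer with $2^{k_*}\ge24M$. Then $2^{k_*}<48M\le D$, so $k_*\le K$. We have $p_0\le1\le M\eta$, and $p_k\le e_{k-1}$ for $k\ge1$. Thus (3.10) implies

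$$e_{k_*}\le\eta/24,\qquad\sum_{k=0}^K2^kp_k\le3M\eta.\tag{3.11}$$

*Forwarding limits.* For $k\le k_*$, let $N_k$ be the power of two with

$$D2^{-k}/\eta\le N_k<2D2^{-k}/\eta.$$

The preceding inequalities give $1\le N_k\le2^{K-k}$.

Condition on $C$ and the probes, and let $X$ be a strict ancestor of $Y_C$. A trial passes $X$ with probability at most $\omega(X)$. By Markov's inequality, more than $2^{K-k}\sqrt{\mu(X)}$ of the first $N_k$ trials of level $k$ pass $X$ with probability at most

$$\frac{2D\,\omega(X)}{2^K\,\eta(X)\sqrt{\mu(X)}}.$$

Sum over $X$ and $k\le k_*$, and average over $C$. By (3.6), the total is at most $2D\lambda R/2^K\le1/8$. Outside this exceptional event, none of these trials is held back on the path to $Y_C$. Hence

$$\hat p_{k,N_k}(Y_C,C)=\bar p_{k,N_k}(Y_C,C)\quad\text{for all }k\le k_*.\tag{3.12}$$

*Sampling error.* With probability at least $1-\frac18-\frac18-\frac14=\frac12$, the pass is regular and both (3.11) and (3.12) hold. Put

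$$\nu_k=\frac{\lambda^2}{N_k}\le\frac{2^k\eta}{2^{15}\lambda M}.$$

The Cauchy–Schwarz inequality and (3.11) give

$$4\sum_{k\le k_*}\sqrt{p_k\nu_k}\le4\Big(\lambda\sum_{k\le k_*}p_k\nu_k\Big)^{1/2}\le4\eta\sqrt{3/2^{15}}\le\eta/24.$$

Since $\sum_{k\le k_*}2^k<96M$, we also have $3\sum_{k\le k_*}\nu_k\le\eta/24$.

In the definition of $\hat\beta$, choose $N=N_k$ for $k\le k_*$ and discard the remaining terms, which are nonnegative. By (3.5),

$$\hat\beta(Y_C,C)\ge\sum_{k\le k_*}p_k-\frac\eta{12}=\beta_{Y_C}(C)-e_{k_*}-\frac\eta{12}\ge\beta_{Y_C}(C)-\frac\eta8.\qquad\square$$

**Lemma 5** *Suppose that (3.8) holds and $\tau\le z+\epsilon/8$. With probability at least $1-2^Je^{-\lambda}$, the threshold test either empties $A$ or evaluates a candidate $x$ with $Q(x)\le\tau+3\epsilon/8$.*

*Proof* Call a cell *promising* if $\beta_{Y_C}(C)<\tau+\epsilon/8$. For such a cell, $\beta_{Y_C}(C)<z+\epsilon/4$, so (2.3) gives $\alpha(C)\le\tau+3\epsilon/8$. It therefore suffices to draw a promising cell or to empty $A$.

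Every other cell satisfies $\beta_{Y_C}(C)-\tau\ge\eta(C)/8$. This is immediate if $\eta(C)=\epsilon$. Otherwise the left-hand side is at least $\eta(C)-\epsilon/8\ge7\eta(C)/8$. Such a cell is deleted whenever (3.9) holds.

Let $\Phi=|A|$ until a promising cell has been drawn, and let $\Phi=0$ afterwards. Consider a repetition in which a fraction $f$ of $A$ is promising. The draw misses these cells with probability $1-f$. Independently, by Lemma 4, the pass leaves an expected fraction of at most $f+1/2$ of the cells. Thus the conditional expectation of the new value of $\Phi$ is at most

$$(1-f)(f+1/2)\,\Phi\le\tfrac9{16}\Phi.$$

After $2\lambda$ repetitions, $\mathbb P(\Phi\ge1)\le2^J(9/16)^{2\lambda}\le2^Je^{-\lambda}$. □

These lemmas give the first main result.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold and that a closed tree exists. With probability at least $1-\gamma$, Algorithm 2 returns $(\hat x,a)$ satisfying*

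$$a\le z\le Q(\hat x)\le a+\epsilon$$

*after at most*

$$c\,\Lambda^{10}\min_{\mathcal T\text{ closed}}H(\mathcal T)$$

*solves, where $c$ is an absolute constant.*

*Proof* Let $\mathcal T$ attain the minimum. A stage contains at most $\lambda$ tests, and hence at most $2\lambda^2$ passes and $2\lambda^3$ candidate estimates. We exclude three kinds of events:

- a pass is not regular;
- an estimate $v_X$ differs from $Q(x_X)$ by more than $\epsilon/8$;
- the conclusion of Lemma 5 fails in a test that meets its hypotheses.

By Hoeffding's inequality, each event of the second kind has probability at most $2e^{-\lambda}$. All our probability bounds hold conditionally on the past. Lemmas 2 and 5 therefore bound the total in stage $K$ by $9\lambda^52^Je^{-\lambda}$. By (3.1), the sum over all stages is at most $\gamma$. Assume that none of these events occurs.

A deleted cell satisfies $z(C)\ge\tau$, so $a\le z$ throughout. Likewise, $Q(\hat x)\le\hat\alpha$ throughout. Any output is therefore correct.

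Let $K_*$ be the first stage satisfying (3.8), and suppose that the algorithm reaches the end of this stage. If $b=1$, then $\hat\alpha-a\le\epsilon/8$. Otherwise $b$ is the threshold of a test that did not empty $A$, and $b\le a+\epsilon/8\le z+\epsilon/8$. Lemma 5 then gives

$$\hat\alpha\le b+\frac{3\epsilon}8+\frac\epsilon4\le a+\epsilon.$$

In both cases the algorithm stops.

Since $H\le2^J\epsilon^{-2}$, we have $K_*=O(\Lambda)$. Hence $\lambda=O(\Lambda)$ in all stages up to $K_*$, and minimality of $K_*$ gives $2^{K_*}=O(\Lambda^6H)$. By Lemma 1, stage $K$ uses $O(\lambda^4(2^K+\epsilon^{-2}))$ solves. The sum over $K\le K_*$ is $O(\Lambda^{10}H)$. □

The bound can also be stated without reference to a closed tree.

**Definition 4** Let $\rho(X):=z(X)-z+\epsilon$. A node is **critical** if $\omega(X)>\rho(X)/8$. We set

$$H^*:=\frac1{\epsilon^2}+\sum_{X\text{ critical}}\left(\frac{\omega(X)}{\rho(X)}\right)^2.$$

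**Corollary 1** *Suppose that Assumptions 1 and 2 hold and that $\omega(C)\le\epsilon/8$ for every cell. Then the conclusion of Theorem 1 holds with $O(\Lambda^{10}H^*)$ solves.*

*Proof* Along a branch, $\omega$ is nonincreasing and $\rho$ is nondecreasing. Thus ancestors of critical nodes are critical. No cell is critical, so the critical nodes are the internal nodes of a BB tree $\mathcal T$.

Let $Y=Y_C$ and $d=z(Y)-z$. Then $\omega(Y)\le(d+\epsilon)/8$ and $\beta_Y(C)\ge Q(x_C)-\omega(Y)$. If $d\le\epsilon$, this gives $\beta_Y(C)\ge\alpha(C)-\epsilon/4$. If $d>\epsilon$, it gives $\beta_Y(C)\ge z+3d/4$. Hence $\mathcal T$ is closed.

In both cases $\eta(C)\ge\rho(Y)/3$. Consequently $\eta(X)\ge\rho(X)/3$ at every internal node, and $H(\mathcal T)\le9H^*$. □

**Remark** For the wait-and-see relaxation, $\hat\beta(Y,C)$ does not depend on $C$. Whole nodes are then deleted, and $A$ can be stored as an ordinary list of open nodes. Moreover, the algorithm uses only one bit per solve, namely the result of a comparison with $u$.

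## 4 Problem classes

In this section $X_0=[0,1]^n$, and the tree bisects the coordinates in cyclic order. Each dividing face is assigned to one child. Constants may depend on $n$ and on the parameters of the problem class.

**Corollary 2** *Suppose that Assumptions 1 and 2 hold and that, for some $L,p\ge1$,*

$$\omega(X)\le L\,\delta(X)^p+\epsilon/16\quad\text{for every node }X.\tag{4.1}$$

*Let $J=O(\log(1/\epsilon))$ be such that $L\delta(C)^p\le\epsilon/16$ for all cells. Then the conclusion of Theorem 1 holds with*

$$\tilde O\big(\epsilon^{-\max\{n/p,\,2\}}\big)$$

*solves. If there are only $O(\delta^{-d})$ critical nodes of each diameter $\delta$, then $n$ can be replaced by $d$.*

*Proof* A critical node has $L\delta(X)^p>\epsilon/16$, and hence $\omega(X)\le2L\delta(X)^p$. Fewer than $2^{n(j+1)}$ nodes have diameter $2^{-j}$, so $d=n$ is always admissible. Since $\rho\ge\epsilon$,

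$$H^*\le\epsilon^{-2}+O(\epsilon^{-2})\sum_{j\ge0:\ 2^{pj}<16L/\epsilon}2^{(d-2p)j}.$$

Sum the geometric series and apply Corollary 1. □

For example, let $p=1$, and suppose that $Q-z$ is at least a constant times the squared distance to a finite set. A critical node of diameter $\delta$ then lies within $O(\sqrt\delta)$ of that set, so $d=n/2$. For $n\le4$, global optimization thus takes $\tilde O(\epsilon^{-2})$ solves, the same order as a Monte Carlo estimate of $Q$ at a single point.

### 4.1 Nonconvex mixed-integer recourse

Condition (4.1) concerns an expectation, so individual recourse functions may be discontinuous. Let $\xi=(\zeta,h)$ and

$$Q_\xi(x)=\min\Big\{1,\ \inf\{f(x,y,\zeta):\ y\in\mathcal Y(\zeta),\ g_j(x,y,\zeta)\le h_j\text{ for all }j\}\Big\},\tag{4.2}$$

where $f\ge0$. The set $\mathcal Y(\zeta)$ is arbitrary and may impose integrality or nonlinear equations on $y$. The smoothing effect of random right-hand sides on integer recourse is classical [14]. We need the following version of it.

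**Proposition 1** *Suppose that $f$ and all $g_j$ are $\kappa$-Lipschitz in $x$ for the maximum norm. Suppose also that, given $\zeta$, the laws of $h$ and $h+t\mathbf 1$ are within total variation distance $Vt$ for every $t>0$. Then the wait-and-see relaxation satisfies*

$$\omega(X)\le\kappa(1+V)\,\delta(X).$$

*Proof* Put $t=\kappa\delta(X)$, and let $x,x'\in X$. If $y$ is feasible for $(x,h)$, then it is feasible for $(x',h+t\mathbf1)$, and its cost rises by at most $t$. Hence

$$\sup_XQ_{(\zeta,h+t\mathbf1)}\le\inf_XQ_{(\zeta,h)}+t.$$

The supremum takes values in $[0,1]$, so shifting $h$ changes its expectation by at most $Vt$. Taking expectations proves the result. □

If the $h_j$ are conditionally independent and uniform on intervals of lengths $w_j$, one can take $V=\sum_j1/w_j$. Under the hypotheses of Proposition 1, problem (4.2) is solved with $\tilde O(\epsilon^{-\max\{n,2\}})$ subproblems. No constraint qualification is required.

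### 4.2 Lagrangian cuts

**Proposition 2** *Suppose that each $Q_\xi$ is differentiable, with available gradient, and that*

$$\|\nabla Q_\xi(x')\|_1\le\kappa,\qquad|Q_\xi(x)-Q_\xi(x')-\nabla Q_\xi(x')^T(x-x')|\le\kappa\|x-x'\|_\infty^2$$

*for all $x,x'$. If $\kappa\delta(C)\le\epsilon/16$ for all cells, then Lagrangian cuts give (4.1) with $p=2$.*

*Proof* Take the multiplier $\pi=\nabla Q_\xi(x_X)$ and the cut

$$x\mapsto\pi^Tx+\inf_{x'\in X}\big(Q_\xi(x')-\pi^Tx'\big).$$

Its error on $X$ is at most $2\kappa\delta(X)^2$. Rounding down on cells adds at most $\epsilon/16$. Taking the maxima described in Sect. 2.1 cannot increase the error. □

For this class the algorithm uses $\tilde O(\epsilon^{-\max\{n/2,2\}})$ solves.

## 5 Limits of decomposition

We now allow an algorithm to solve arbitrary single-scenario subproblems, and we count the information that it extracts from them.

**Definition 5** A **decomposition algorithm** has access to independent scenarios $\xi_1,\xi_2,\ldots$. At each step it chooses an index $s$ and asks an arbitrary measurable yes/no question about $\xi_s$. It may be adaptive and randomized, and it may revisit scenarios. It is **correct** on an instance if, with probability at least $3/4$, it stops and returns a number in $[z-\epsilon,z]$.

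A subproblem whose output has $B$ bits amounts to $B$ questions. The output could be a value, a minimizer, a multiplier or a cut of any family. Algorithm 2 with relaxation (2.2) asks one question per solve.

### 5.1 Randomized algorithms

The next lemma is a variant of the hide-and-seek bounds in distributed estimation [1,15]. Its proof uses the standard level-one inequality [12], which we derive along the way.

Given an instance $Q_\xi$ and finitely many bounded functions $\phi_i$, consider scenarios $(\xi,\sigma)$ with recourse function

$$Q_\xi+\sum_i\sigma_i\phi_i.\tag{5.1}$$

Under $P_0$, the signs $\sigma_i\in\{-1,1\}$ are uniform and independent of each other and of $\xi$. The objective is then still $Q$. Under $P_i$, the sign $\sigma_i$ instead has mean $-\theta_i$, where $0<\theta_i\le1/2$. The objective is then $Q-\theta_i\phi_i$.

**Lemma 6** *Suppose that $\inf(Q-\theta_i\phi_i)<z-\epsilon$ for every $i$. A decomposition algorithm that is correct on $P_0$ and on all $P_i$ asks at least $\frac13\sum_i\theta_i^{-2}$ questions in expectation under $P_0$.*

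*Proof* Let $q$ be the number of questions. We may assume that $\mathbb E_0q<\infty$. Fix the internal randomness, and let $\Pi$ be the sequence of answers.

Each question concerns one scenario. The inputs that produce a given $\Pi$ therefore form a product set $\prod_sE_s$, in which all but at most $q$ factors are the whole scenario space. Define the vectors $v_s=\mathbb E_0[\sigma\mid E_s]$. Since $dP_i/dP_0=1-\theta_i\sigma_i$ for one scenario,

$$\frac{P_i(\Pi)}{P_0(\Pi)}=\prod_s(1-\theta_iv_{s,i}).$$

For each $s$ we have $\mathbb E_0v_{s,i}=0$. Expectation and summation over $s$ can be interchanged because $\sum_s|v_{s,i}|\le q$. Let $d_i$ be the relative entropy of the law of $\Pi$ under $P_0$ with respect to its law under $P_i$. Using $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, we obtain

$$d_i\le\theta_i^2\,\mathbb E_0\sum_sv_{s,i}^2.\tag{5.2}$$

For fixed $E_s$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

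$$e^{\|v_s\|_2^2}\le\mathbb E_0\big[e^{v_s^T\sigma}\mid E_s\big]\le\frac{e^{\|v_s\|_2^2/2}}{P_0(E_s)}.$$

Hence $\sum_s\|v_s\|_2^2\le2\ln(1/P_0(\Pi))$. The possible answer sequences form a prefix code, so their entropy is at most $(\ln2)\,\mathbb E_0q$. Together with (5.2), this gives

$$\sum_id_i/\theta_i^2\le(2\ln2)\,\mathbb E_0q.$$

Averaging over the internal randomness gives the same inequality for the joint laws of that randomness and $\Pi$.

The event that the output is at least $z-\epsilon$ has probability at least $3/4$ under $P_0$ and at most $1/4$ under $P_i$. The data processing inequality yields $d_i\ge\frac12\ln3$. Since $\ln3/(4\ln2)>1/3$, the result follows. □

**Theorem 2** *Take any instance satisfying Assumption 1 and any partition tree. Define $\omega$ and $H^*$ with the wait-and-see relaxation. There is a finite family $P_0,\{P_i\}$ of instances of the form (5.1), with costs in $[-32,33]$, such that:*

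1. *In every member, the expected oscillation on a node $X$ is at most $65\,\omega(X)$. It equals $\omega(X)$ if $X$ is not critical for the given instance.*
2. *The instance $P_0$ has the objective $Q$, and its own value of $H^*$ is at most $65^2H^*$.*
3. *Every decomposition algorithm that is correct on the family asks at least $H^*/(J+2)$ questions in expectation under $P_0$.*

*Proof* Split $H^*$ into the term $\epsilon^{-2}$ and the contributions of the depths $0,\ldots,J$. One of these $J+2$ parts is at least $H^*/(J+2)$.

If this part is $\epsilon^{-2}$, use the single function $\phi\equiv32$ with $\theta=\epsilon/16$. Oscillations are unchanged, and the alternative has optimal value $z-2\epsilon$. Lemma 6 gives the claim.

Otherwise let the part belong to depth $j$. For each critical node $X$ of this depth, set

$$\phi_X=32\,\omega(X)\mathbf1_X,\qquad\theta_X=\frac{\rho(X)}{16\,\omega(X)}<\frac12.$$

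These functions have disjoint supports. Moreover,

$$\inf(Q-\theta_X\phi_X)\le z(X)-2\rho(X)<z-\epsilon.$$

Lemma 6 now proves assertion 3.

The perturbation is constant on every node of depth at least $j$. On a shallower node $W$, its absolute value is at most $32\,\omega(W)$, by monotonicity of $\omega$. It vanishes on $W$ if $W$ is not critical, because $W$ then has no critical descendants. This proves assertion 1.

Under $P_0$ the function $\rho$ is unchanged, and no new node becomes critical. This proves assertion 2. □

Suppose that $\omega(C)\le\epsilon/8$ for all cells. After rescaling the costs to $[0,1]$, Algorithm 2 with $\gamma=1/4$ is correct on the whole family. By Corollary 1, it solves $P_0$ with $O(\Lambda^{10}H^*)$ questions, with probability at least $3/4$. The two bounds therefore agree up to a polynomial in $\Lambda$. The lower bound concerns the perturbed instance; the original instance may be easier.

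The remaining results are worst-case bounds on $X_0=[0,1]^n$, for fixed $n$ and small $\epsilon$.

**Corollary 3** *A decomposition algorithm that is correct for all $1$-Lipschitz recourse functions with values in $[0,1]$ needs $\Omega(\epsilon^{-\max\{n,2\}})$ questions in expectation on some instance. For the class of Proposition 2 with $\kappa=1$, it needs $\Omega(\epsilon^{-\max\{n/2,2\}})$.*

*Proof* Let $p=1$ in the first case and $p=2$ in the second, and start from $Q_\xi\equiv1/2$. Fix a smooth function $\chi\ge0$ with maximum $1$ and support in the open unit cube. Set $m=\lfloor(c_0/\epsilon)^{1/p}\rfloor$ and

$$\phi_i(x)=4\epsilon\,\chi(mx-i),\qquad i\in\{0,\ldots,m-1\}^n.\tag{5.3}$$

If $c_0=c_0(n)$ is small enough, all functions (5.1) belong to the class. Lemma 6 with $\theta_i=1/2$ gives $\Omega(m^n)=\Omega(\epsilon^{-n/p})$. The single function $\phi\equiv1/2$ with $\theta=4\epsilon$ gives $\Omega(\epsilon^{-2})$. □

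### 5.2 Deterministic algorithms

Without randomization, the product of scenarios and nodes cannot be avoided.

**Proposition 3** *Let there be $S\ge2$ equally likely scenarios, accessed by index through yes/no questions. A deterministic algorithm that returns a number in $[z-\epsilon,z]$ for all $1$-Lipschitz recourse functions with values in $[0,1]$ asks $\Omega(S\epsilon^{-n})$ questions in the worst case.*

*Proof* Use (5.3) with $p=1$ and $c_0$ halved. Consider the instances

$$Q_s=\tfrac12-2\sum_ib_{s,i}\phi_i,\qquad b_{s,i}\in\{0,1\}.$$

Their optimal value is $\frac12-\frac{8\epsilon}S\max_i\sum_sb_{s,i}$.

Form $t=\lfloor S/2\rfloor$ pairs of scenarios, and give any unpaired scenario zero coefficients. Call an input *balanced* if, for each $i$, exactly one member of each pair has coefficient $1$. There are $2^{tm^n}$ balanced inputs, all with the same optimal value.

Suppose that two balanced inputs produce the same answers and differ in $d$ pairs at some index $i$. Any input that takes each scenario from one of these two also produces those answers. One such input has $\sum_sb_{s,i}=t+d$. Correctness forces $8\epsilon d/S\le\epsilon$, so $d\le S/8\le3t/8$.

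By Hoeffding's inequality, a fraction of at most $e^{-t/32}$ of $\{0,1\}^t$ lies within Hamming distance $3t/8$ of a given point. Each answer sequence therefore accounts for a fraction of at most $e^{-tm^n/32}$ of the balanced inputs. Some answer sequence must have length at least $tm^n/32$. □

### 5.3 Algorithms without lower bounding problems

For discontinuous recourse and $n\ge2$, the rate in Corollary 2 cannot be attained by fixing the first stage in every subproblem.

**Proposition 4** *Consider randomized algorithms that observe only exact values $Q_{\xi_s}(x)$ at chosen pairs $(s,x)$. Suppose that such an algorithm is correct on all instances that satisfy Assumption 1 and have expected oscillation at most $\delta(X)$ on every box $X$. Then it needs $\Omega(\epsilon^{-n-1})$ evaluations in expectation on some instance.*

*Proof* Choose $\Omega(\epsilon^{-n})$ disjoint closed cubes of radius $2\epsilon$, with centers $x_i$. Let $\xi$ be uniform on $[0,1]$. In the reference instance, $Q_\xi\equiv1$. In alternative $i$, set $Q_\xi(x)=0$ if $\|x-x_i\|_\infty\le\xi\le2\epsilon$, and $Q_\xi(x)=1$ otherwise.

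This function is nonconstant on $X$ only if $\xi$ lies in an interval of length at most $\delta(X)$. Each alternative thus belongs to the class, and its optimal value is $1-2\epsilon$.

Let $q_i$ be the number of evaluations in cube $i$ on the reference instance. With the same internal randomness, the run on alternative $i$ departs from the reference run with probability at most $2\epsilon\,\mathbb Eq_i$. Correctness requires this probability to be at least $1/2$. Hence $\mathbb Eq_i\ge1/(4\epsilon)$, and we sum over $i$. □

## 6 Conclusions and future work

We have determined, up to logarithmic factors, the worst-case cost of scenario decomposition for bounded recourse functions whose expected oscillation is of first order. The wait-and-see subproblem of [3] suffices to attain it, even for discontinuous recourse. On this class, no other single-scenario subproblem with output of bounded length gives a better exponent. For a general instance, the quantity $H^*$ replaces the product of scenarios and nodes.

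The results count subproblem solves only, and we report no numerical experiments. The constants and the power of $\Lambda$ are large, so deterministic schemes may be cheaper when there are few scenarios. The returned bounds hold with high probability rather than with certainty. Open directions include reducing the logarithmic factor, allowing data-dependent branching, and treating problems without relatively complete recourse.
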